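\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm,enumitem}
\newcommand{\VC}{{\rm VC}}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\LLL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\error}{{\rm error}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\half}{{\tt HALFSPACE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\Large Private Semi-Supervised Learning in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em private learner} may need many more examples than a non-private one. Beimel, Nissim, and Stemmer (SODA 2015) proved that the extra examples need not be labeled: every private learner can be converted into one whose labeled sample complexity is proportional to the VC dimension. Their conversion takes time exponential in that dimension. We ask how much of their theorem holds for polynomial-time learners, under approximate differential privacy.

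For {\em agnostic} learning it holds for every class, up to a polynomial. If a class has an efficient private learner, then it has one whose labeled sample complexity is polynomial in that of any efficient non-private learner. For {\em realizable} learning no black-box conversion of this kind exists. We give one, however, for every class with an efficient consistent learner and a small dual Helly number. Its main ingredient is a private procedure that restores realizability by erasing examples instead of relabeling them.

As an application, halfspaces over $\ell$ coordinates of $d$ bits each can be learned privately, properly, and in polynomial time from $\poly(\ell)$ labeled and $\poly(\ell)\cdot\widetilde O(\log^* d)$ unlabeled examples. Earlier polynomial-time learners use $\poly(\ell,d)$ examples, all of them labeled.
\end{abstract}

\section{Introduction}

A {\em private learner}~\cite{KLNRS08} is a PAC learner whose output hypothesis is differentially private~\cite{DMNS06} with respect to its sample. Privacy has a price in examples. Thresholds over $d$-bit numbers have VC dimension one, yet learning them takes $\Omega(d)$ examples under pure privacy~\cite{FX14} and $\Omega(\log^*d)$ under approximate privacy~\cite{ALMM19}.\footnote{In this section we suppress the accuracy and privacy parameters.}

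Beimel, Nissim, and Stemmer~\cite{BNS15} showed that this price can be paid entirely in {\em unlabeled} examples, even when those must be protected too. Their algorithm $LabelBoost$ turns a private learner for a class $C$ with sample size $n$ into a private learner with $O(\VC(C))$ labeled and $O(n)$ unlabeled examples. It lists all the labelings that $C$ induces on the sample, draws one with the exponential mechanism, and relabels the sample accordingly. This step has become a standard tool. It is used in private agnostic learning~\cite{ABMS20,LWY25}, in private prediction~\cite{NNSY23}, and in the best known sample bounds for halfspaces~\cite{KT26}.

The list can have $n^{\Theta(\VC(C))}$ members. So the conversion is inefficient even when the given learner is efficient and the class is easy to learn without privacy. Nor can one expect to sample from the list quickly by other means: a draw nearly minimizes disagreement with arbitrary labels, which is NP-hard already for halfspaces. It has thus remained open whether unlabeled examples can pay for privacy when the learner must run in polynomial time.

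\subsection{This Work}

We answer this question for black-box conversions. The answer is different in the agnostic and the realizable models; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|c|c}
\hline\hline
 & Non-private resource & Labeled examples & Time\\ \hline
\cite{BNS15} & list of all labelings & $O(\VC(C))$ & $n^{O(\VC(C))}$\\ \hline
Agnostic (Thm.~\ref{thm:agn}) & learner with $m$ labels & $O(m^6)$ & polynomial\\
Realizable (Thm.~\ref{thm:real}) & $k$-certifier & $\poly(\VC(C),k)$ & polynomial\\
Realizable (Thm.~\ref{thm:sep}) & learner with few labels & $\Omega(n)$ needed & any polynomial\\
\hline\hline
\end{tabular}
\caption{\small Reducing the labeled sample complexity of a private learner with sample size $n$. The last row holds relative to an oracle.}
\label{tab}
\end{table}

\paragraph{Agnostic Learners.}
Suppose we are given a private agnostic learner with $n$ examples and a non-private agnostic learner with $m$ labeled examples. We construct a private agnostic learner with $O(m^6)$ labeled examples, however large $n$ is. Both learners are used as black boxes. They may be improper or distribution-specific, and the non-private one may itself be semi-supervised. Since a private learner is in particular a learner, this determines the labeled sample complexity of efficient private agnostic learning up to a polynomial, whenever such learning is possible.

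\paragraph{Realizable Learners.}
A realizable learner may fail because of one wrong label, and labels inferred from a small sample are sometimes wrong. This is the difficulty that the list in $LabelBoost$ overcomes. We overcome it with a {\em $k$-certifier}: an algorithm that returns either a concept consistent with its sample, or $k$ entries with which no concept is consistent. Halfspaces, rectangles, conjunctions, and parities in $\ell$ dimensions have efficient $O(\ell)$-certifiers. Given a $k$-certifier, we make any private learner tolerate label noise in polynomial time (Theorem~\ref{thm:noise}), and reduce its labeled sample complexity to $\poly(\VC(C),k)$.

Some assumption of this kind is necessary. Relative to an oracle, there is a class with an efficient learner that uses $\widetilde O(\lambda)$ examples and an efficient private learner that uses $O(n)$ examples, where $n$ is an arbitrarily large polynomial in $\lambda$. Every efficient private learner for it needs $\Omega(n)$ labels.

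\paragraph{Halfspaces.}
Over $\ell$ coordinates of $d$ bits each, halfspaces can be learned privately with $\widetilde O(\ell^{2.5}\log^*d)$ examples~\cite{KT26}, but the known polynomial-time learners use $\poly(\ell,d)$ examples~\cite{KMMST25}. Karni and Tsfadia~\cite{KT26} ask whether an efficient learner can attain the $\log^*$ dependence with a small dependence on $\ell$. Theorem~\ref{thm:half} attains it with a polynomial dependence on $\ell$, and the number of labeled examples does not depend on $d$ at all.

\paragraph{Limitations.}
Our polynomials have high degree, and our constructions need $\delta>0$. In both respects $LabelBoost$ is better when time is no concern. We do not know whether an efficient consistent learner alone, with no bound on $k$, suffices in the realizable model.

\subsection{Related Work}

Labeling points by a noisy vote of ``teachers'' trained on disjoint samples is a known method~\cite{PAEGT17,DF18,BTT18}. When the unlabeled points are {\em public}, it gives efficient private learners~\cite{BTT18}; see~\cite{BBDSW24} for oracle-efficient learners in that setting. Naor et al.~\cite{NNSY23} observed that $K$ teachers can label about $K^2$ private points, which can then train more teachers. We use this growth scheme. They run $LabelBoost$ between generations, and Section~\ref{sec:stretch} replaces that step. Our privacy argument is in the style of joint differential privacy~\cite{KPRU14}.

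Section~\ref{sec:stretch} also uses two ideas from complexity theory: improving a model against its distinguishers~\cite{TTV09,DKRRY21}, and turning a distinguisher of samples into a predictor by a hybrid argument~\cite{Vad17}. Section~\ref{sec:agn} is a form of agnostic boosting by relabeling~\cite{KK09,Fel10}. The procedure of Section~\ref{sec:real} is a private version of the textbook factor-$k$ algorithm for hitting sets, analyzed as filters are in robust statistics~\cite{DKKLMS16}. Learning halfspaces one coordinate at a time is due to~\cite{BMNS19,KMST20}, taking an interior point of block solutions to~\cite{NTY26}, and restoring realizability between coordinates to~\cite{KT26}. Our contribution there is an efficient way to restore it. The separation combines re-identification, as in~\cite{BZ16}, with a key that only a large sample reveals, as in~\cite{DGR99}.

\section{Preliminaries}

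The published tools that we use are stated in Appendix~\ref{app}.

\paragraph{Notation.}
Concepts and hypotheses map a domain $X$ to $\{\pm1\}$. For a distribution $\mu$ on $X$, write $\ip{f}{g}=\E_{x\sim\mu}[f(x)g(x)]$ and $\|f\|^2=\ip ff$. A {\em label with mean $p$} is a random sign with expectation $p$. For $g:X\to[-1,1]$, an example from $(\mu,g)$ is a point $x\sim\mu$ together with a label with mean $g(x)$. For a distribution $\nu$ on labeled examples, let $\error_\nu(h)=\Pr_\nu[h(x)\ne y]$ and $\opt(\nu)=\inf_{c\in C}\error_\nu(c)$. If $\nu=(\mu,g)$, then $\error_\nu(h)=(1-\ip hg)/2$.

\paragraph{Differential Privacy.}
A database is a list of entries, some labeled and some not. The positions of the labeled entries are fixed. Two databases are {\em neighbors} if they differ in one entry, of either kind.

\begin{defn}[\cite{DMNS06}]
An algorithm $\AAA$ is {\em $(\epsilon,\delta)$-private} if $\Pr[\AAA(S)\in Y]\le e^\epsilon\Pr[\AAA(S')\in Y]+\delta$ for all neighbors $S,S'$ and all sets $Y$.
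\end{defn}

Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$, $0<\alpha\le1/2$, and
$$\Lambda=\left\lceil 8\ln(1/\delta)/\epsilon^2\right\rceil .$$

\paragraph{Semi-Supervised Learning.}
A learner receives independent labeled examples from $\nu=(\mu,g)$ and independent unlabeled examples from $\mu$, and returns a hypothesis $h$.

\begin{defn}
A learner is {\em $\alpha$-accurate} for $C$ if $\E[\error_\nu(h)]\le\alpha$ for every $\mu$ and every $g\in C$. It is {\em $\alpha$-agnostic} for $C$ if $\E[\error_\nu(h)]\le\opt(\nu)+\alpha$ for every $\mu$ and every $g:X\to[-1,1]$. It is {\em efficient} if both it and its hypotheses run in polynomial time.
\end{defn}

\begin{rem}
Expected error is only a convenience. By Markov's inequality, one run has excess error at most $2\alpha$ with probability at least $\alpha/3$. To get excess error $O(\alpha)$ with probability $1-\beta$, make $r=O(\log(1/\beta)/\alpha)$ runs on disjoint data. Then select an output with the exponential mechanism~\cite{MT07} on $O(\log(r/\beta)/(\alpha^2\epsilon))$ fresh labeled examples.
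\end{rem}

\section{A Generic Construction for Labeling Private Examples}\label{sec:stretch}

All our algorithms have the same form, so we prove privacy once.

\begin{defn}
A {\em committee} of size $K$ and margin $\kappa$ is a list of functions $t_1,\dots,t_K$, called {\em teachers}, from examples to $[\kappa,1-\kappa]$. To answer a query $z$, it picks $j$ uniformly and returns $+1$ with probability $t_j(z)$ and $-1$ otherwise, using fresh coins. Its {\em capacity} is $(\kappa K)^2/\Lambda$.

The {\em committee of} $\psi_1,\dots,\psi_K:X\to[-1,1]$ has teachers $\frac12+\frac14\psi_j$. Its capacity is $K^2/(16\Lambda)$, and its expected answer at $x$ is $\frac1{2K}\sum_j\psi_j(x)$.
\end{defn}

\begin{defn}
A {\em committee protocol} divides the entries of its database, regardless of their content, among a sequence of {\em stations}. At a station, each entry is first {\em processed} on its own. It may query committees of earlier stations and read earlier published outputs, and it is replaced by a randomized function of its content and of what it received. The station then does one of two things.
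\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item It runs an $(\epsilon,\delta)$-private algorithm on its processed entries and publishes the output.
\item It splits its processed entries into fixed blocks, and builds a committee with one teacher computed from each block.
\end{enumerate}
Both may also depend on earlier published outputs and on data-independent coins. No committee is ever asked more queries than its capacity. The output of the protocol is computed from the published outputs.
\end{defn}

\begin{lem}\label{lem:priv}
Every committee protocol is $(\epsilon,\delta)$-private.
\end{lem}

\begin{proof}
Fix two neighbors, and consider the station of the entry in which they differ. Fix the coins of the earlier stations, which behave identically on the two inputs. Fix also the coins used to process each entry of this station, including those used to answer its queries. A query does not change a committee, so the two lists of processed entries differ in at most one place.

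In case (a), the published output is $(\epsilon,\delta)$-private, and the rest of the execution is post-processing.

In case (b), fix the coins of the teachers too. The two committees differ in at most one teacher. Hence the probability of any answer to any query changes by a factor of at most $1+\epsilon_0\le e^{\epsilon_0}$, where $\epsilon_0=1/(\kappa K)$. The rest of the execution depends on the differing entry only through $M\le1/(\epsilon_0^2\Lambda)$ adaptive queries to this committee. If $M\ge1$ then $\epsilon_0\le1$, and Theorem~\ref{thm:comp} gives $(\epsilon',\delta)$-privacy with
$\epsilon'\le\sqrt{2\ln(1/\delta)/\Lambda}+2/\Lambda\le\epsilon$.
\end{proof}

An entry will combine the answers it receives by online gradient descent~\cite{Zin03}. Given a step size $\theta$ and numbers $v_1,v_2,\dots$, let
\begin{equation}\label{eq:ogd}
p_1=0,\qquad p_{t+1}=\max\{-1,\min\{1,\;p_t+\theta v_t\}\}.
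\end{equation}

\begin{claim}\label{claim:ogd}
For each $x$, let $v_1,\dots,v_T$ be independent with $|v_t|\le V$ and mean $\phi_t(x)$. Let $\theta=1/(V\sqrt T)$, and let $g_t(x)$ be the mean of $p_t$. Then for every $g:X\to[-1,1]$,
$$\frac1T\sum_{t=1}^T\ip{g-g_t}{\phi_t}\le\frac V{\sqrt T}.$$
\end{claim}

\begin{proof}
Let $\Phi_t=\E[(p_t-g(x))^2]$ with $x\sim\mu$. Truncation to $[-1,1]$ does not increase the distance to $g(x)$, and $v_t$ is independent of $p_t$ given $x$. So $\Phi_{t+1}\le\Phi_t-2\theta\ip{g-g_t}{\phi_t}+\theta^2V^2$. Sum over $t$, using $\Phi_1\le1$ and $\Phi_{T+1}\ge0$.
\end{proof}

Fix $\mu$, and let $\BBB$ be any algorithm that maps $m\ge1$ labeled and $u\ge0$ unlabeled examples to a hypothesis. Let $F(g):X\to[-1,1]$ be the pointwise expectation of this hypothesis when the examples come from $(\mu,g)$ and $\mu$. We write $\BBB(Q)$ for a run on the labeled sample $Q$, leaving its coins and unlabeled examples implicit.

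We cannot simply retrain $\BBB$ on its own predictions, as we know nothing about its behavior on wrong labels. Algorithm $LabelTransfer$ instead searches for a labeling rule $g'$ with $F(g')\approx F(g)$. It does not require $g'$ to be close to $g$.

\begin{algorithm}[ht]
\caption{$LabelTransfer$}
{\bf Setting:} Algorithm $\BBB$ and integers $R,K$.\\
{\bf Input:} $2mRK$ labeled entries, called {\em old}, and a supply of unlabeled entries.
\begin{enumerate}[itemsep=1pt]
\item For $t=1,\dots,R$:
\begin{enumerate}[itemsep=1pt]
\item Define the labeler $\LLL_t$. On a point $x$, it obtains one answer $v_s$ from each of $\Gamma_1,\dots,\Gamma_{t-1}$, applies (\ref{eq:ogd}) with $\theta=1/\sqrt R$, and returns a label with mean $p_t$.
\item Form $K$ blocks of unused entries. A block holds two lists $Q,P$ of $m$ old entries, two lists $Q',P'$ of $m$ entries labeled by $\LLL_t$, one unlabeled entry $w$, and $3u$ more unlabeled entries.
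\item In each block, pick $j\in\{1,\dots,m\}$ uniformly, and set
$$H(x,y)=(P_1,\dots,P_{j-1},(x,y),P'_{j+1},\dots,P'_m),$$
$$\psi(x)=\frac{\BBB(Q)(w)-\BBB(Q')(w)}2\cdot\frac{\BBB(H(x,1))(w)-\BBB(H(x,-1))(w)}2 .$$
The block stores three independent sets of coins and unlabeled examples for $\BBB$: one for $Q$, one for $Q'$, and one for all the runs on $H$.
\item Let $\Gamma_t$ be the committee of these $K$ functions $\psi$.
\end{enumerate}
\item Return $\LLL_t$ for a uniformly random $t\in\{1,\dots,R\}$.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:transfer}
Let the old entries be drawn from $(\mu,g)$ and the others from $\mu$. Let $g'(x)$ be the mean label that the returned labeler gives to $x$. Then $\E\|F(g')-F(g)\|^2\le4m/\sqrt R$.
\end{lem}

\begin{proof}
Condition on $\Gamma_1,\dots,\Gamma_{t-1}$, and let $g_t$ be the mean label of $\LLL_t$. Let $F_j$ be the expected hypothesis of $\BBB$ on $j$ examples from $(\mu,g)$ followed by $m-j$ examples from $(\mu,g_t)$. Thus $F_0=F(g_t)$ and $F_m=F(g)$.

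Consider one block, and fix its point $w$. The two factors of $\psi$ are now independent. The first has mean $(F_m(w)-F_0(w))/2$. For the second, note that every function $\varphi$ satisfies
$$\E_{(\mu,g)}[\varphi]-\E_{(\mu,g_t)}[\varphi]=\Big\langle g-g_t,\;\frac{\varphi(\cdot,1)-\varphi(\cdot,-1)}2\Big\rangle .$$
So, given $j$, the inner product of the second factor with $g-g_t$ has mean $F_j(w)-F_{j-1}(w)$. The average over $j$ is $(F_m(w)-F_0(w))/m$. Averaging over $w$ gives
$$\E\ip{g-g_t}{\psi}=\frac{\|F(g)-F(g_t)\|^2}{2m}.$$
The expected answer $\phi_t$ of $\Gamma_t$ is half the average of $K$ such functions. Hence $\E\ip{g-g_t}{\phi_t}=\E\|F(g)-F(g_t)\|^2/(4m)$. Claim~\ref{claim:ogd}, with $V=1$ and $T=R$, holds for every outcome of the committees. Taking its expectation proves the lemma.
\end{proof}

A committee is built from a number of entries linear in $K$, and its capacity is quadratic in $K$. So $LabelTransfer$ can be iterated with growing sizes and summable errors.

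\begin{algorithm}[ht]
\caption{$LabelStretch$}
{\bf Setting:} Algorithm $\BBB$, an accuracy $\tau\in(0,1]$, and a number of queries $N$.
\begin{enumerate}[itemsep=1pt]
\item Let $R_i=16^i\lceil16m/\tau^2\rceil^2$, $K_i=2^{14}\Lambda mR_i$, and $W_i=mR_iK_i$. Let $G\ge0$ be the least integer with $W_{G+1}\ge N$. The labeled input entries form {\em source $0$}.
\item For $i=1,\dots,G$, run $LabelTransfer$ with $R_i,K_i$, taking the old entries from source $i-1$. Unused unlabeled entries, labeled by the returned labeler, form {\em source $i$}.
\item Run $\BBB$ on $K_{G+1}$ disjoint blocks, each with $m$ entries from source $G$ and $u$ unlabeled entries. Return the committee of the resulting hypotheses.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:stretch}
$LabelStretch$ is a sequence of stations of type (b) that respects all capacities and returns a committee of capacity at least $N$. It uses $L=O(\Lambda m^6/\tau^8)$ labeled entries, where $L$ does not depend on $N$. It uses $O((1+u)(L+N))$ unlabeled entries and polynomially many calls to $\BBB$. On examples from $(\mu,g)$ and $\mu$, the expected answer of the returned committee is $a/2$, where $a:X\to[-1,1]$ satisfies
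$$\E\|a-F(g)\|^2\le\tau^2 .$$
\end{lem}

\begin{proof}
We have $W_{i+1}=256W_i$, and a committee of size $K_i$ has capacity $K_i^2/(16\Lambda)=1024W_i$. A committee built in iteration $i$ is queried by at most $2W_i$ entries of that iteration and $2W_{i+1}$ entries of source $i$, once each. This makes $514W_i$ queries. The returned committee has capacity $1024W_{G+1}\ge N$. Source $0$ needs $L=2W_1$ entries. The total number of entries is $O((1+u)W_{G+1})$, and $W_{G+1}\le\max\{W_1,256N\}$. An entry makes at most $R_G$ queries, each of which takes $O(1)$ calls to $\BBB$.

Let $g^{(i)}$ be the mean label of source $i$. Given the first $i-1$ iterations, the entries of source $i-1$ are independent draws from $(\mu,g^{(i-1)})$. Lemma~\ref{lem:transfer} gives $\E\|F(g^{(i)})-F(g^{(i-1)})\|^2\le(\tau/2^{i+1})^2$. Given all the iterations, $a$ is an average of $K_{G+1}$ independent hypotheses with mean $F(g^{(G)})$. So $\E\|a-F(g^{(G)})\|^2\le1/K_{G+1}\le(\tau/2)^2$. The triangle inequality for the norm $(\E\|\cdot\|^2)^{1/2}$ completes the proof.
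\end{proof}

\begin{cor}\label{cor:labeler}
Let $\VC(C)\le v$, where $v\ge1$, and let $\BBB$ return a concept consistent with its sample whenever there is one. For every $\eta\le1/2$ and $N$, there is a sequence of stations of type (b) that yields a labeler for $N$ further entries. It uses $L=O(\Lambda v^6\eta^{-10}\log^6(1/\eta))$ labeled and $O(L+N\log(1/\eta))$ unlabeled entries. For every $\mu$ and target $c\in C$, the probability that the labeler mislabels a fresh point has expectation at most $\eta$.
\end{cor}

\begin{proof}
Let $\eta_0=\eta/25$. By Theorem~\ref{thm:vc}, $\BBB$ is $\eta_0$-accurate with $m=O(\frac v\eta\log\frac1\eta)$. (On inconsistent samples, let it return a constant.) Run $LabelStretch$ with $\tau^2=\eta_0$ and $Nr$ queries, where $r$ is the least odd integer above $32\ln(1/\eta_0)$. Label a point by the majority of $r$ answers.

The function $1-cF(c)$ is nonnegative with mean at most $2\eta_0$, so $cF(c)\ge3/4$ outside a set of mass $8\eta_0$. Also, $|a-F(c)|\le1/4$ outside a set of expected mass $16\eta_0$. At every other point $ca\ge1/2$, so each answer is correct with probability at least $5/8$. There the majority errs with probability at most $e^{-r/32}\le\eta_0$.
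\end{proof}

\section{Reducing the Labeled Sample Complexity of Agnostic Learners}\label{sec:agn}

Running a private agnostic learner $\AAA$ once on predicted labels would only guarantee an error of about $3\cdot\opt$. Algorithm $AgnosticBoost$ avoids this loss by correcting the labels in rounds. In each round, $\AAA$ learns the current artificial labels, and $\BBB$ learns the difference between these and the true ones.

\begin{algorithm}[ht]
\caption{$AgnosticBoost$}
{\bf Setting:} A private learner $\AAA$ with $n$ examples, and a learner $\BBB$. Let $T=\lceil2/\alpha\rceil^2$, and let $L$ be as in Lemma~\ref{lem:stretch} for $\tau=\alpha$.
\begin{enumerate}[itemsep=1pt]
\item For $s=1,\dots,T$:
\begin{enumerate}[itemsep=1pt]
\item The {\em score} $p_s$ of an entry with point $x$ is given by (\ref{eq:ogd}) with $\theta=1/(3\sqrt T)$ and $v_t=2b_t-h_t(x)$, where $b_t$ is one answer of $\Gamma_t$ at $x$, for $t<s$.
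\item Give each of $n$ unused unlabeled entries a label whose mean is its score $p_s$. Run $\AAA$ on them and publish its output $h_s$.
\item Give each of $L$ unused labeled entries $(x,y)$ a new label with mean $(y-p_s)/2$. Run $LabelStretch$ on them with $\tau=\alpha$ and $N=T(n+L)$. Call the returned committee $\Gamma_s$.
\end{enumerate}
\item Output $h_s$ for a uniformly random $s$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:agn}
Let $\AAA$ be an $(\epsilon,\delta)$-private $\alpha$-agnostic learner for $C$ with $n$ examples. Let $\BBB$ be an $\alpha$-agnostic learner for $C$ with $m$ labeled and $u$ unlabeled examples. Then $AgnosticBoost$ is an $(\epsilon,\delta)$-private $5\alpha$-agnostic learner for $C$ with
$$O\!\left(\frac{m^6\log(1/\delta)}{\alpha^{10}\epsilon^2}\right)$$
labeled examples and $O\big((1+u)(n+\Lambda m^6/\alpha^8)/\alpha^4\big)$ unlabeled examples. It is efficient if $\AAA$ and $\BBB$ are, and proper if $\AAA$ is.
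\end{thm}

\begin{proof}
At most $N$ entries compute a score, and each queries $\Gamma_s$ at most once. So the algorithm is a committee protocol, and Lemma~\ref{lem:priv} gives privacy. The bounds on examples and time follow from Lemma~\ref{lem:stretch}.

For utility, let the examples come from $(\mu,g)$, and write $\sigma(f)=\sup_{c\in C}\ip cf$. On examples from $(\mu,f)$, an $\alpha$-agnostic learner satisfies $\E\ip hf\ge\sigma(f)-2\alpha$. Let $f_s(x)$ be the mean of the score $p_s$ at $x$, and let $a_s/2$ be the expected answer of $\Gamma_s$.

Condition on the rounds before $s$, which determine $f_s$. The input of $\AAA$ is drawn from $(\mu,f_s)$, so
$$\E\ip{h_s}{f_s}\ge\sigma(f_s)-2\alpha .$$
The input of $LabelStretch$ is drawn from $(\mu,r_s)$, where $r_s=(g-f_s)/2$. Since $\|r_s\|\le1$, Lemma~\ref{lem:stretch} gives
$$\E\ip{a_s}{g-f_s}\ge2\ip{F(r_s)}{r_s}-2\alpha\ge\sigma(g-f_s)-6\alpha .$$
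Add the two bounds and use $\sigma(f_s)+\sigma(g-f_s)\ge\sigma(g)$ to get
$$\E\ip{h_s}{g}+\E\ip{a_s-h_s}{g-f_s}\ge\sigma(g)-8\alpha .$$
The step $v_s$ has mean $a_s(x)-h_s(x)$, and $|v_s|\le3$. By Claim~\ref{claim:ogd}, the average over $s$ of the second term is at most $3/\sqrt T\le2\alpha$. So the output satisfies $\E\ip hg\ge\sigma(g)-10\alpha$, which means excess error at most $5\alpha$.
\end{proof}

\begin{rem}
The proof uses the guarantees of $\AAA$ and $\BBB$ only under the marginal $\mu$. The theorem therefore holds also for learning under any restricted family of marginals.
\end{rem}

\section{Reducing the Labeled Sample Complexity of Realizable Learners}\label{sec:real}

Corollary~\ref{cor:labeler} supplies many labels, of which an $\eta$ fraction is wrong. A realizable learner needs a noise rate below about $1/n$, and taking $\eta$ that small would cost more than $n$ labels. We now close this gap using unlabeled examples alone.

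It will be useful to work in a slightly more general setting. A {\em constraint system} is a nonempty set $\Omega$ of candidates, with a rule saying which labeled examples each candidate {\em violates}. A class $C$ is a constraint system in which $c$ violates $(x,y)$ if $c(x)\ne y$. We add a blank example $\bot$ that no candidate violates. A sample is {\em feasible} if some candidate violates none of its entries.

\begin{defn}
A {\em $k$-certifier} is a deterministic algorithm that, given a sample, returns either a candidate that violates none of its entries, or a {\em certificate}: a set of at most $k$ positions whose entries form an infeasible sample.
\end{defn}

The least $k$ for which certificates always exist is the {\em dual Helly number}~\cite{BHMZ20}. If this number is $k$, any efficient algorithm for finding a consistent concept gives an efficient $k$-certifier: remove entries one at a time for as long as the sample stays infeasible. In $\ell$ dimensions, the number is at most $\ell+2$ for halfspaces, $\ell+1$ for parities, and $2\ell+1$ for rectangles and conjunctions.

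A certificate contains a mislabeled example, so erasing it costs at most $k$ examples per mislabeled one. Algorithm $Filter$ lets a committee decide on each erasure.

\begin{algorithm}[ht]
\caption{$Filter$}
{\bf Setting:} A $k$-certifier, integers $q\ge2$ and $K$, and $\xi\in(0,1)$. Let $R=\lceil2q/\xi\rceil$ and $\kappa=\xi/R$.\\
{\bf Input:} $RK(q-1)$ entries, each labeled or blank.
\begin{enumerate}[itemsep=1pt]
\item[\%] {\small To {\em pass} a non-blank entry through a committee, query the committee at the entry, and replace the entry by $\bot$ if the answer is $+1$.}
\item For $t=1,\dots,R$:
\begin{enumerate}[itemsep=1pt]
\item Form $K$ blocks of $q-1$ unused entries. Pass each entry through $\Gamma_1,\dots,\Gamma_{t-1}$.
\item In each block, pick $j\in\{1,\dots,q\}$ uniformly. Let ${\rm blame}(z)=1$ if the certifier, run on the block with $z$ inserted at position $j$, returns a certificate containing $j$. Otherwise let ${\rm blame}(z)=0$.
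\item Let $\Gamma_t$ consist of the $K$ teachers $\kappa+(1-2\kappa)\cdot{\rm blame}$.
\end{enumerate}
\item Pick $t\in\{1,\dots,R\}$ uniformly. Return the filter that passes an entry through $\Gamma_1,\dots,\Gamma_{t-1}$.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:filter}
Let the entries be drawn from a distribution $\nu$, and let $\eta$ be the infimum over candidates of the $\nu$-mass they violate. Let $\nu'$ be the distribution of a fresh draw from $\nu$ after the returned filter, and let $\pi$ be the probability that $q$ draws from $\nu'$ are infeasible. Then
$$\E[\pi]\le\xi\qquad\text{and}\qquad\E[\nu'(\bot)]\le\nu(\bot)+2k\eta+\xi .$$
\end{lem}

\begin{proof}
Let $\nu_t$ be the distribution of a draw after $\Gamma_1,\dots,\Gamma_{t-1}$, and condition on these committees. Let $Q$ consist of $q$ draws from $\nu_t$, and let $\pi_t$ be the probability that $Q$ is infeasible. Let $W$ be its certificate, or the empty set if $Q$ is feasible. A block with a fresh $z\sim\nu_t$ inserted at position $j$ is distributed as $Q$, independently of $j$. So for every set $Y$ of labeled examples,
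\begin{equation}\label{eq:blame}
\Pr[z\in Y\text{ and }{\rm blame}(z)=1]=\frac1q\,\E\big|\{i\in W:Q_i\in Y\}\big| .
\end{equation}

Fix a candidate, and let $Y$ be the set of examples it violates. Every certificate meets $Y$, so (\ref{eq:blame}) is at least $\pi_t/q$. As $\kappa\le1/4$, we get $\E[\nu_t(Y)-\nu_{t+1}(Y)]\ge\E[\pi_t]/(2q)$. Sum over $t$ and take the infimum over candidates:
$$\sum_{t=1}^R\E[\pi_t]\le2q\eta .$$
In particular, $\E[\pi]\le2q/R\le\xi$.

Next let $Y$ be the set of all labeled examples. Then (\ref{eq:blame}) is at most $k\pi_t/q$, so $\E[\nu_{t+1}(\bot)-\nu_t(\bot)]\le\kappa+k\,\E[\pi_t]/q$. These increments are nonnegative, and their sum is at most $\xi+2k\eta$.
\end{proof}

The erased mass does not depend on $q$. We can therefore make samples of any polynomial size feasible, at no further cost in accuracy.

\begin{thm}\label{thm:noise}
Let $C$ have a $k$-certifier, and let $\AAA$ be an $(\epsilon,\delta)$-private $\alpha$-accurate learner for $C$ with $n$ examples. There is a committee protocol that uses $\poly(n,1/\alpha,\Lambda)$ labeled examples and calls to the certifier, and returns the output $h$ of one call to $\AAA$. For every distribution $\nu$ on labeled examples,
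$$\E[\error_\nu(h)]\le4k\cdot\opt(\nu)+7\alpha .$$
\end{thm}

\begin{proof}
Let $q_0=\lceil(n+1)^2/\alpha\rceil$ and $r=\lceil\log_2(n/\alpha)\rceil$. Run $Filter$ with $q=2q_0$, $\xi=\alpha$, and $K=\lceil\Lambda(Rq+nr)/\kappa^2\rceil$. Apply the returned filter to $n$ groups of $r$ unused entries. From each group take the first non-blank entry, or a fixed example if there is none, and run $\AAA$ on these. One entry affects one input of $\AAA$, so this is a station of type (a). Each committee gets at most $RKq+nr\le(\kappa K)^2/\Lambda$ queries.

Condition on the filter. Let $\rho=\nu'(\bot)$, and suppose first that $\rho\le1/2$. Let $\nu^+$ be $\nu'$ conditioned on being non-blank. With probability at least $1/2$, a sample of $q$ draws from $\nu'$ has at least $q_0$ non-blank entries. Given their positions, they are independent draws from $\nu^+$. So a sample $U$ of $q_0$ draws from $\nu^+$ is infeasible with probability at most $2\pi$.

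Draw $n+1$ entries of $U$ with replacement, run $\AAA$ on the first $n$, and test its output on the last. If $U$ is feasible, the uniform distribution on $U$ is realizable, and the test fails with probability at most $\alpha$. Except with probability $\alpha$ the $n+1$ positions are distinct, and then the entries are independent draws from $\nu^+$. So on $n$ independent draws from $\nu^+$, the output of $\AAA$ has expected $\nu^+$-error at most $2\alpha+2\pi$. The actual input of $\AAA$ is within statistical distance $n2^{-r}\le\alpha$ of such draws. Since $\error_\nu(h)\le\rho+\error_{\nu^+}(h)$, we obtain
$$\E[\error_\nu(h)\mid\text{filter}]\le2\rho+2\pi+3\alpha .$$
This bound is trivial when $\rho>1/2$. Take expectations and apply Lemma~\ref{lem:filter}.
\end{proof}

Together with Corollary~\ref{cor:labeler}, this gives an efficient counterpart of $LabelBoost$.

\begin{thm}\label{thm:real}
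Let $C$ have VC dimension at most $v\ge1$ and an efficient $k$-certifier. Let $\AAA$ be an efficient $(\epsilon,\delta)$-private $\alpha$-accurate learner for $C$ with $n$ examples. Then $C$ has an efficient $(\epsilon,\delta)$-private $12\alpha$-accurate learner with
$$O\!\left(v^6\Big(\frac k\alpha\Big)^{10}\log^6\!\Big(\frac k\alpha\Big)\,\frac{\log(1/\delta)}{\epsilon^2}\right)$$
labeled examples and $\poly(n,v,k,1/\alpha,\Lambda)$ unlabeled examples. It is proper if $\AAA$ is.
\end{thm}

\begin{proof}
Use Corollary~\ref{cor:labeler}, with $\eta=\alpha/k$, to label the input of the protocol of Theorem~\ref{thm:noise}. The combination is a committee protocol, so it is private. Given the labeler, the labeled entries are independent draws from a distribution $\nu$ with marginal $\mu$. The target $c$ satisfies $\E[\error_\nu(c)]\le\eta$. Since $\Pr_\mu[h\ne c]\le\error_\nu(h)+\error_\nu(c)$, the expected error is at most $(4k+1)\eta+7\alpha\le12\alpha$.
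\end{proof}

\subsection{An Efficient Learner for Halfspaces}

Let $\half_d^\ell$ be the class of affine halfspaces over $\{0,\dots,2^d-1\}^\ell$. Applying Theorem~\ref{thm:real} to the learner of~\cite{KMMST25} removes $d$ from the labeled sample complexity. We can also nearly remove it from the unlabeled one, by putting $Filter$ in the place of $LabelBoost$ in the scheme of~\cite{KT26}.

\begin{thm}\label{thm:half}
There is an $(\epsilon,\delta)$-private $\alpha$-accurate proper learner for $\half_d^\ell$ that runs in time $\poly(\ell,d,1/\alpha,\Lambda)$. It uses $\poly(\ell,1/\alpha,\Lambda)$ labeled examples and $\poly(\ell,1/\alpha,\Lambda)\cdot\widetilde O(\log^*d)$ unlabeled examples.
\end{thm}

\begin{proof}
Let $D=\ell+1$, $k=D+1$, $\xi=\alpha/(30Dk)$, and $\hat x=(x,1)$. For $1\le i\le D+1$, say that $w\in\mathbb R^D$ {\em $i$-violates} $(x,y)$ if
$$y\,(w\cdot\hat x)<(D+2-i)\,2^d .$$
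The learner publishes integers $z_1,\dots,z_D$ in turn, and outputs $x\mapsto{\rm sign}(z\cdot\hat x)$. Let $\Omega_i$ be the set of vectors in $\mathbb R^D$ that begin with $z_1,\dots,z_{i-1}$, viewed as a constraint system under $i$-violation. By Helly's theorem and linear programming, it has an efficient $k$-certifier.

Let $H=(D2^d)^D$ and $M_i=H^{3i}$. We will have $|z_i|\le M_i$. A sample defines linear inequalities in the free coordinates of $\Omega_i$. Their coefficients are integers of magnitude at most $2^d$, and their right-hand sides have magnitude at most $2D2^dM_{i-1}$. If they are feasible, then by Cramer's rule they have a solution with all coordinates in $[-M_i,M_i]$. Such a solution can be found in polynomial time.

\smallskip\noindent{\em The algorithm.} The sets of examples that vectors $i$-violate form a family of VC dimension at most $D+1$. Let $q=O(\frac D\xi\log\frac1\xi)$ be as in Theorem~\ref{thm:vc} for this dimension. Let $b$ be the sample size in Theorem~\ref{thm:ip} for $2M_D+1$ points and failure probability $\xi$. All the entries used below are first labeled by Corollary~\ref{cor:labeler} with $\eta=\xi$, and are then passed through all the filters built so far. For $i=1,\dots,D$:
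\begin{enumerate}[itemsep=0pt]
\item Run $Filter$ for $\Omega_i$ with parameters $q$, $\xi$, and $K=\lceil\Lambda Dq(R+3b)/\kappa^2\rceil$.
\item Form $3b$ blocks of $q$ unused entries. For each feasible block, find a solution in $\Omega_i\cap[-M_i,M_i]^D$, and round its $i$th coordinate down to an integer. This integer is the {\em value} of the block. Infeasible blocks have value $0$.
\item Discard the $b$ smallest and the $b$ largest values. Publish a private interior point $z_i\in[-M_i,M_i]$ of the remaining ones.
\end{enumerate}

\noindent{\em Privacy and complexity.} Changing one entry changes one value, and so at most one element of the multiset of middle values. Thus Steps 2 and 3 form a station of type (a). Each committee of a filter gets at most $D(RKq+3bq)\le(\kappa K)^2/\Lambda$ queries, and Lemma~\ref{lem:priv} applies. The number of entries is $b\cdot\poly(\ell,1/\alpha,\Lambda)$. Since $\log M_D=\poly(\ell,d)$, the stated bounds follow.

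\smallskip\noindent{\em Utility.} Let $\nu_i$ be the distribution of a fresh entry after the labeler and $i$ filters. Let $\eta_i$ be the least $\nu_{i-1}$-mass that a vector in $\Omega_i$ $i$-violates. The domain is finite, so the target has a weight vector that $1$-violates no correctly labeled example. Hence $\E[\eta_1]\le\xi$.

Call a block of iteration $i$ {\em good} if it is feasible and its solution $i$-violates $\nu_i$-mass at most $\xi$. By Lemma~\ref{lem:filter} and Theorem~\ref{thm:vc}, a block is bad with probability at most $2\xi$. By Markov's inequality, fewer than $b$ blocks are bad, except with probability $6\xi$. Suppose so, and suppose that $z_i$ is indeed an interior point. Each discarded third contains a good block, so $z_i$ lies between the values of two good blocks. Rounding changes $w\cdot\hat x$ by less than $2^d$, so each of their rounded solutions $(i+1)$-violates mass at most $\xi$. Some convex combination of the two lies in $\Omega_{i+1}$, and it satisfies every inequality that both satisfy. Therefore $\E[\eta_{i+1}]\le2\xi+6\xi+\xi=9\xi$.

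By Lemma~\ref{lem:filter}, $\E[\nu_D(\bot)]\le D(18k+1)\xi$. Also, $\Omega_{D+1}=\{z\}$. If the output errs on a fresh point, then that point is mislabeled, or is erased, or survives and is $(D+1)$-violated by $z$. So the expected error is at most $\xi+D(18k+1)\xi+9\xi\le\alpha$.
\end{proof}

\section{A Lower Bound for Black-Box Conversions}

Theorem~\ref{thm:agn} needs only the two learners, whereas Theorem~\ref{thm:real} also needs a certifier. We now show that in the realizable model the two learners are not enough. In this section, learners and their hypotheses have access to an oracle.

\begin{thm}\label{thm:sep}
For every $\lambda$ and $n\ge2\lambda$, there is a family of pairs $(\mathcal O,C)$, each consisting of an oracle and a class over $\{0,1\}^{2\lambda}$, with the following properties.
\begin{enumerate}[itemsep=0pt]
\item One efficient learner is $\alpha$-accurate for all the pairs, with $O(\frac\lambda\alpha\log\frac\lambda\alpha)$ examples.
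\item One efficient learner is $(\epsilon,\delta)$-private and $\alpha$-accurate for all the pairs, with $O(\frac n{\alpha\epsilon}\log\frac1{\alpha\delta})$ examples.
\item Let $\LLL$ be a learner that is $(1,\delta)$-private for all the pairs. Suppose it uses $N$ examples, at most $n/10$ of them labeled, and that it and its hypotheses run in time $T\ge N$. Then for some pair and some realizable distribution, its expected error is at least $\frac12-N\delta-O(T^2)\cdot2^{-\Omega(\lambda)}$.
\end{enumerate}
\end{thm}

A black-box conversion applied to the first two learners gives a learner of the kind in the third item. So in the usual range $\delta\ll1/N$, no efficient conversion gets below $n/10$ labels.

\begin{proof}
Choose a random function $\chi:\{0,1\}^\lambda\to\{0,1\}^\lambda$. The points of $V=\{(i,\chi(i))\}$ are called {\em valid}. Choose a random function $f:V\to\{\pm1\}$ and a random key $s\in\{0,1\}^\lambda$. Put each valid point in a set $E$ independently with probability $p=\lambda/n\le1/2$. The class consists of one concept $c$, which equals $f$ on $V\setminus E$, $-f$ on $E$, and $-1$ outside $V$. The oracle has four operations, which return $\bot$ when their conditions fail.
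\begin{itemize}[itemsep=0pt]
\item ${\tt Valid}(x)$ tells whether $x\in V$.
\item ${\tt Approx}(w,x)$ returns $f(x)$ if $w$ and $x$ are distinct valid points.
\item ${\tt Key}(S)$ returns $s$ if $S$ consists of distinct valid points labeled by $c$, and it has either at least $n$ points or at least $\lambda$ points of $E$.
\item ${\tt Eval}(s',x)$ returns $c(x)$ if $s'=s$.
\end{itemize}

\noindent{\em Item 1.} If the sample has at most one distinct valid point, output its label there and $-1$ elsewhere. Otherwise, use ${\tt Approx}$ to find the sample points that lie in $E$. If there are at least $\lambda$ of them, obtain $s$ and output ${\tt Eval}(s,\cdot)$. If not, store them, and one valid sample point $w$, with their labels. Predict the stored labels on the stored points, ${\tt Approx}(w,\cdot)$ on the other valid points, and $-1$ elsewhere. The output is either $c$, or is consistent with the sample and is described by at most $\lambda$ of its entries and one bit. Theorem~\ref{thm:compress} gives the bound.

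\smallskip\noindent{\em Item 2.} Let $b=O(\frac1\epsilon\log\frac1{\alpha\delta})$ be as in Theorem~\ref{thm:hist}, with a large enough constant. For each of $4b$ blocks of $\lceil10n/\alpha\rceil$ examples, call ${\tt Key}$ on its distinct valid examples. Apply Theorem~\ref{thm:hist} to the $4b$ results. Apply it also to a disjoint sample of $\lceil4bn/\alpha\rceil$ examples. If the key is released, output ${\tt Eval}(s,\cdot)$. Otherwise output the table of released examples, with default $-1$. This is $(\epsilon,\delta)$-private.

Let $U$ consist of the $n$ heaviest valid points under $\mu$ (all of them, if there are fewer). Suppose $\mu(V\setminus U)\ge\alpha$. Until $n$ distinct valid points have been seen, each draw is a new one with probability at least $\alpha$. So each block yields the key with probability at least $0.9$, and the key is released except with probability $2\alpha$. Suppose instead that $\mu(V\setminus U)<\alpha$. Each point of mass at least $\alpha/n$ is released except with probability $2\alpha$, and the other valid points have total mass at most $2\alpha$. In both cases the expected error is at most $4\alpha$. Now rescale $\alpha$.

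\smallskip\noindent{\em Item 3.} Choose the pair at random as above, and let $\mu$ be uniform on $V$. Run $\LLL$ on points $x_1,\dots,x_N$, and evaluate its hypothesis on a fresh point $x_0$. Call a probability {\em small} if it is $O(T^2)\cdot2^{-\Omega(\lambda)}$. Except with small probability, these points are distinct and at most $\lambda/2$ of the labeled ones lie in $E$. We bound three more events.
\begin{enumerate}[label=$B_{\arabic*}$:]
\item {\em A call to ${\tt Key}$ or ${\tt Eval}$ succeeds.} Consider the run in which all these calls return $\bot$. Its queries are independent of $s$, and of the membership in $E$ of every point outside the labeled sample. A ${\tt Key}$ query with $n$ or more points has to guess at least $0.9n$ of these memberships, and is right with probability at most $(1-p)^{0.9n}\le e^{-0.9\lambda}$. One with $\lambda$ labels that differ from $f$ has to name $\lambda/2$ new points of $E$, and is right with probability at most $2^{-\lambda/2}$. A guess of $s$ is right with probability $2^{-\lambda}$. So $\Pr[B_1]$ is small.

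\item {\em A query contains a new valid point}, meaning one outside $\{x_1,\dots,x_N\}$ for the learner, or outside $\{x_0,\dots,x_N\}$ for the hypothesis. Consider the run in which, in addition, new points are treated as invalid. In it, each new point queried is in fact valid with probability at most $2^{-\lambda}$. So $\Pr[B_1\cup B_2]$ is small.

\item {\em A query of the hypothesis contains $x_j$ for some $j\ge1$.} Fix $j$, and replace the $j$th example by a fresh one. Given the oracle, $x_j$ is now uniform on $V$ and independent of the run, so it is queried with probability at most $T2^{-\lambda}$. For a fixed oracle and fixed points, the event depends only on the output of $\LLL$ and the coins of the hypothesis. By privacy, its probability in the original run is at most $eT2^{-\lambda}+\delta$. So $\Pr[B_3]$ is at most $N\delta$ plus a small term.
\end{enumerate}
If none of these events occurs, the run equals an ideal run. In the ideal run, ${\tt Key}$ and ${\tt Eval}$ always fail, the learner's oracle accepts only $x_1,\dots,x_N$ as valid, and the hypothesis's oracle accepts only $x_0$. Since ${\tt Approx}$ needs two valid points, the ideal run never reads $f(x_0)$ when the points are distinct. Its prediction is then wrong with probability $1/2$. The claimed bound therefore holds on average over the pairs, and so for one of them.
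\end{proof}

The class in this proof has dual Helly number one. What it lacks is an efficient test of consistency.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem{ABMS20} N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. COLT 2020.
\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem{BTT18} R.~Bassily, O.~Thakkar, and A.~Thakurta. Model-agnostic private learning. NeurIPS 2018.
\bibitem{BMNS19} A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer. Private center points and learning of halfspaces. COLT 2019.
\bibitem{BNS15} A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015. arXiv:1407.2662.
\bibitem{BBDSW24} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and S.~Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.
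\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. J.~ACM, 1989.
\bibitem{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
\bibitem{BNS16} M.~Bun, K.~Nissim, and U.~Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
\bibitem{BZ16} M.~Bun and M.~Zhandry. Order-revealing encryption and the hardness of private learning. TCC 2016.
\bibitem{CLNSS23} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
\bibitem{DGR99} S.~Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. SIAM J.~Comput., 1999.
\bibitem{DKKLMS16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
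\bibitem{DF18} C.~Dwork and V.~Feldman. Privacy-preserving prediction. COLT 2018.
\bibitem{DKRRY21} C.~Dwork, M.~Kim, O.~Reingold, G.~Rothblum, and G.~Yona. Outcome indistinguishability. STOC 2021.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DRV10} C.~Dwork, G.~Rothblum, and S.~Vadhan. Boosting and differential privacy. FOCS 2010.
\bibitem{Fel10} V.~Feldman. Distribution-specific agnostic boosting. ICS 2010.
\bibitem{FX14} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.
\bibitem{KK09} A.~Kalai and V.~Kanade. Potential-based agnostic boosting. NIPS 2009.
\bibitem{KMMST25} H.~Kaplan, Y.~Mansour, S.~Moran, U.~Stemmer, and N.~Tur. On differentially private linear algebra. STOC 2025.
\bibitem{KMST20} H.~Kaplan, Y.~Mansour, U.~Stemmer, and E.~Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. NeurIPS 2020.
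\bibitem{KT26} D.~Karni and E.~Tsfadia. Private component-by-component learning. arXiv:2610.05102.
\bibitem{KLNRS08} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? FOCS 2008.
\bibitem{KPRU14} M.~Kearns, M.~Pai, A.~Roth, and J.~Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
\bibitem{LWY25} B.~Li, W.~Wang, and P.~Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291.
\bibitem{LW86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{NNSY23} M.~Naor, K.~Nissim, U.~Stemmer, and C.~Yan. Private everlasting prediction. NeurIPS 2023.
\bibitem{NTY26} K.~Nissim, E.~Tsfadia, and C.~Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. SODA 2026.
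\bibitem{PAEGT17} N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR 2017.
\bibitem{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\bibitem{Vad17} S.~Vadhan. On learning vs.\ refutation. COLT 2017.
\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
\end{thebibliography}

\appendix
\section{Tools from Privacy and Learning Theory}\label{app}

\subsection{Private Mechanisms}

\begin{thm}[Composition~\cite{DRV10}]\label{thm:comp}
For every $\delta>0$, an adaptive composition of $M$ mechanisms that are each $(\epsilon_0,0)$-private is $(\epsilon',\delta)$-private, where $\epsilon'=\epsilon_0\sqrt{2M\ln(1/\delta)}+M\epsilon_0(e^{\epsilon_0}-1)$.
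\end{thm}

\begin{thm}[Interior point~\cite{CLNSS23}]\label{thm:ip}
There is an $(\epsilon,\delta)$-private algorithm that takes a multiset of $b=O\big(\frac{\log^*M}\epsilon\log^2\frac{\log^*M}{\beta\delta}\big)$ numbers from a range of $M$ consecutive integers, and outputs an integer in that range. With probability at least $1-\beta$, the output lies between the smallest and the largest input. The algorithm can be implemented in time $\poly(b,\log M)$.
\end{thm}

\begin{thm}[Stable histogram; see~\cite{BNS16}]\label{thm:hist}
There is an efficient $(\epsilon,\delta)$-private algorithm that takes a list of items and releases a subset of them. Each item that appears at least $b=O(\frac1\epsilon\log\frac1{\alpha\delta})$ times is released with probability at least $1-\alpha$.
\end{thm}

\subsection{Generalization Bounds}

\begin{thm}[\cite{BEHW89}]\label{thm:vc}
Fix a distribution and a family of sets of VC dimension at most $v\ge1$. With probability at least $1-\xi$, a sample of $q=O(\frac v\xi\log\frac1\xi)$ independent draws meets every set in the family whose mass exceeds $\xi$.
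\end{thm}

\begin{thm}[\cite{LW86}]\label{thm:compress}
Fix a rule that builds a hypothesis from at most $\lambda$ labeled examples and $O(1)$ bits. Draw $m=O(\frac\lambda\alpha\log\frac\lambda\alpha)$ independent examples. With probability at least $1-\alpha/2$, every hypothesis that is built from the sample and is consistent with it has error at most $\alpha/2$.
\end{thm}

\end{document}
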